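\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\COE}{\mathrm{COE}}
\newcommand{\eps}{\varepsilon}

\title{Carry-Over Effects in Single-Break and\\ Ranking-Fair Round Robin Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
When the number of teams $n$ is a multiple of 4, Wessel, Hurkens and Spieksma construct a single round robin schedule that is both ranking-fair and single-break. Its carry-over effect value has order $n^3$, which is the worst possible, while the ideal value is $n(n-1)$. We ask how far the value can be lowered without losing either property, and show that for these $n$ the minimum is $\Theta(n^{5/2})$. The lower bound, $0.3(n-1)^{5/2}$, holds for every single-break schedule with an even number $n\ge4$ of teams, and the upper bound comes from an explicit construction. We also show that, if ranking fairness is not required, the canonical pattern set attains the order $n^{5/2}$ for every even $n$.
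\end{abstract}

\setcounter{section}{-1}
\section{Prologue}

Suppose that a league of twenty teams, numbered from strongest to weakest, adopts the schedule of Wessel, Hurkens and Spieksma~\cite{WHS}. Nobody can complain about the venues. They alternate along the ranking and, with one exception per team, from round to round. The order of the games is another matter: nine of the nineteen opponents of team~1 come straight from a game against team~2. With $n=4k$ teams this happens $n/2-1$ times. We show that such repetitions can be reduced to order $\sqrt n$, for all pairs of teams at once, while both properties of the venues are kept. No smaller order is possible.

\section{Introduction}

A schedule for a single round robin tournament can be unbalanced in several ways. The classical concern is a \emph{break}, that is, two consecutive home games or two consecutive away games. With an even number $n$ of teams and the rounds read circularly, the best one can do is a \emph{single-break} schedule, with one break per team (De Werra~\cite{dW}). Wessel et al.~\cite{WHS} add a second concern. They call a schedule \emph{ranking-fair} if the venues of each team alternate when its opponents are listed by strength, and they prove that both goals can be met when $n$ is a multiple of four.

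Their construction is a relative of the circle method, and this raises a third concern. If a team meets $i$ in one round and $j$ in the next, then $i$ gives a \emph{carry-over} to $j$. Russell~\cite{Rus} measures how unevenly carry-overs are spread by the \emph{carry-over effect value}. This value is at least $n(n-1)$, and he attains the bound when $n$ is a power of two. The circle method has the largest possible value, of order $n^3$ (Lambrechts et al.~\cite{LFGS}). We will see that the schedule of~\cite{WHS} has a value of the same order. Must a schedule that is fair in the first two senses be so unfair in the third?

Ranking fairness alone is no obstacle, because any timetable can be given ranking-fair venues. The difficulty lies in the combination with breaks. Breaks and carry-over have been studied together by means of integer programs and heuristics; see G\"unne\c{c} and Demir~\cite{GD}, \c{C}avdaro\u{g}lu and Atan~\cite{CA}, and also the thesis of Xue~\cite{Xue}. Even without ranking fairness, we know of no earlier lower bound for single-break schedules that grows faster than $n^2$, and of no earlier family of them with value $o(n^3)$.

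We determine the correct order. Our results, for even $n\ge4$, are the following.
\begin{itemize}
\item All single-break schedules on $n$ teams share a quadratic invariant (Section~\ref{sec:inv}). It implies that their value is at least $0.3(n-1)^{5/2}$. It also shows that a value of $O(n^2)$ requires $\Omega(n)$ teams with more than one break (Section~\ref{sec:lower}).
\item When $n$ is a multiple of four, we construct a ranking-fair, single-break schedule with value $O(n^{5/2})$ (Sections~\ref{sec:table} and~\ref{sec:4k}). Together with the lower bound, this is our main result.
\item For every even $n$, we construct a schedule with value $O(n^{5/2})$ on the canonical pattern set, without requiring ranking fairness (Section~\ref{sec:cps}).
\end{itemize}
So for multiples of four, ranking fairness costs at most a constant factor in carry-over beyond what single breaks already cost. Section~\ref{sec:ex} contains an example.

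The constants in our upper bounds are not optimized, and we make no claim to improve on computer search for leagues of ordinary size. We prove no upper bound for ranking-fair, single-break schedules when $n=4k+2$. In that case their existence is established in~\cite{WHS} only for $18\le n\le98$.

\section{Problem Description}\label{sec:prob}

Throughout, $n\ge4$ is even and $[a,b]$ is the set of integers from $a$ to $b$. The teams $1,\dots,n$ are numbered by decreasing strength. A \emph{schedule} gives each pair of teams a venue and one of the rounds $1,\dots,n-1$, so that each team plays once in every round. Rounds are read circularly, so round $0$ is round $n-1$. The $n-1$ pairs of consecutive rounds are called \emph{transitions}.

A team has a \emph{break} in round $r$ if it is at home in both of the rounds $r-1$ and $r$, or away in both. Since $n-1$ is odd, every team has an odd number of breaks. A schedule is \emph{single-break} if this number is one for every team. The schedules that have the minimum number $n-2$ of breaks in the non-circular count are among these.

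A schedule is \emph{ranking-fair} if every team is alternately at home and away against its opponents in order of strength. Up to reversing all venues, this amounts to the following rule \cite[Lemma~2.3]{WHS}:
\begin{equation}\label{eq:parity}
\text{for $i<j$, team $i$ hosts team $j$ if and only if $i+j$ is odd.}
\end{equation}

\begin{definition}[Russell~\cite{Rus}]
For $i\ne j$, let $c_{ij}$ be the number of teams that meet $i$ in some round and $j$ in the next. The \emph{carry-over effect value} of the schedule is $\COE=\sum_{i\ne j}c_{ij}^2$. The schedule is \emph{balanced} if all $c_{ij}$ equal $1$.
\end{definition}

Each transition contributes at most one to a given $c_{ij}$. The $c_{ij}$ add up to $n(n-1)$, so
\begin{equation}\label{eq:trivial}
n(n-1)\le\COE\le n(n-1)\max_{i\ne j}c_{ij}.
\end{equation}

In the schedule of \cite[Section~4.1]{WHS}, an odd team $t$ meets team $j$ in round $n+2-t-j$ modulo $n-1$ whenever $t+1<j<n$. Hence, for $3\le j\le n-2$, every odd $t\le j-2$ meets $j+1$ and then $j$. This gives $c_{j+1,j}\ge(j-2)/2$, and so $\COE\ge(n-4)^3/12$ for that schedule.

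\section{An Invariant of Single-Break Schedules}\label{sec:inv}

Consider a schedule in which exactly $q$ teams have more than one break. We seat the other $N=n-q$ teams around a circle. Such a cyclic ordering of single-break patterns was used by Miyashiro et al.~\cite{MIM} to study the feasibility of pattern sets.

Let $h_t(r)$ be $1$ if team $t$ is at home in round $r$ and $-1$ otherwise. Extend $h_t$ to all integers with period $n-1$, and put $z_t(r)=(-1)^rh_t(r)$. The sequence $z_t$ changes sign exactly at the breaks of $t$. If $t$ has one break, there is therefore a unique $p_t\in[1,2n-2]$ such that $z_t(r)=1$ precisely when $r\in[p_t,p_t+n-2]$ modulo $2n-2$. Two teams have opposite signs in the round in which they meet, so the $p_t$ are distinct. Give these teams the seats $1,\dots,N$, read modulo $N$, in increasing order of $p_t$. Let $\rho(i,j)$ be the circular distance between the seats of $i$ and $j$.

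For $0\le r\le n-1$, let $a_r$ be the number of seated teams with $p_t\le r$. Thus $a_r-a_{r-1}\in\{0,1\}$. The seated teams with $z_t(r)=1$ occupy an arc that ends at seat $a_r$. This arc and its complement each contain at most $n/2$ teams. Call a game \emph{inner} if both its teams are seated. An inner game of round $r$ joins a seat $a_r+\frac12-x$ in the arc to a seat $a_r+\frac12+y$ in the complement, where
\[
x,y\in X=\left\{\tfrac12,\tfrac32,\dots,\tfrac{n-1}2\right\}
\]
are measured within the arc and within the complement, respectively.

\begin{definition}
The \emph{offset} of this game is $\eps=x-y$. We write $\eps_r(t)$ for the offset of the game of team $t$ in round $r$.
\end{definition}

A round in which all offsets vanish pairs the seats by a reflection of the circle. The next lemma says that all single-break schedules are equally far from consisting of reflections.

\begin{lemma}\label{lem:inv}
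Summed over the inner games of rounds $1,\dots,n-1$, or of rounds $0,\dots,n-2$,
\[
\sum\eps^2\le\frac12\binom n3+\frac12\,qn^2(n-1).
\]
Equality holds if $q=0$.
\end{lemma}

\begin{proof}
Put $d=x+y$ and $\psi(x)=x(N-2x)$. Then
\[
\eps^2=d(N-d)-\psi(x)-\psi(y).
\]
The numbers $d$ and $N-d$ are the lengths of the two arcs between the teams, so their product does not depend on the round. Every pair meets once, and hence the first term sums to
\[
\frac N2\sum_{d=1}^{N-1}d(N-d)=\frac{N^2(N^2-1)}{12}\le\frac{n^2(n^2-1)}{12}.
\]
Within a round, the values of $x$ are distinct and miss at most $q$ elements of $X$. The same holds for $y$. We have $\psi\le n^2/8$ and
\[
\sum_{x\in X}\psi(x)=\frac{n(n^2+2)}{24}-\frac{qn^2}8 .
\]
It follows that
\[
\sum\eps^2\le\frac{n^2(n^2-1)}{12}-2(n-1)\left(\frac{n(n^2+2)}{24}-\frac{qn^2}4\right),
\]
which is the stated bound. For $q=0$ every step is an equality.
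\end{proof}

\section{Results}

We first derive the lower bound. Then we build a table of games whose offsets take many different values, and turn it into a ranking-fair schedule.

\subsection{The Lower Bound}\label{sec:lower}

By Lemma~\ref{lem:inv}, the mean square offset of a single-break schedule is $(n-2)/6$. Consecutive opponents of a team therefore tend to sit within $O(\sqrt n)$ seats of each other, which leaves few pairs to share the carry-overs. The following lemma makes the last step precise. It is a discrete form of the extremal property of the Epanechnikov kernel~\cite{Epa}.

\begin{lemma}\label{lem:spread}
Suppose that some $C\ge1$ carry-overs between seated teams satisfy $\sum\rho^2\le E$. Then
\[
\COE\ge\frac3{5\sqrt5}\cdot\frac{C^{5/2}}{n\sqrt E}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{5E/C}$ and $f(x)=\max\{\lambda^2-x^2,0\}$. Summing over ordered pairs of distinct seated teams gives
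\[
\sum c_{ij}f(\rho(i,j))\ge\lambda^2C-E=4E,\qquad
\sum f(\rho(i,j))^2\le2n\int_0^\lambda f(x)^2\,dx=\frac{16}{15}n\lambda^5 .
\]
By the Cauchy--Schwarz inequality, $\COE\ge15E^2/(n\lambda^5)$, as claimed.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge4$ be even.
\begin{itemize}
\item[(i)] Every single-break schedule has $\COE\ge0.3\,(n-1)^{5/2}$.
\item[(ii)] No single-break schedule with $n\ge8$ is balanced.
\item[(iii)] If $q$ teams have more than one break, then $\COE\ge(n-1)^{5/2}/\bigl(60\sqrt{q+1}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
The two seats of an inner game in round $r$ add up to $2a_r+1-\eps$. Suppose that $t$ meets $i$ in round $r-1$ and $j$ in round $r$, and that all three teams are seated. Then the seat of $j$ minus the seat of $i$ is congruent modulo $N$ to
\[
w_r(t)=2(a_r-a_{r-1})+\eps_{r-1}(t)-\eps_r(t).
\]
In particular, $\rho(i,j)\le|w_r(t)|$.

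Let $q=0$. Then $a_0=0$ and $a_{n-1}=n/2$, so $a_r-a_{r-1}=1$ for exactly $n/2$ rounds $r$. A game with coordinates $(x,y)$ in round $0$ has coordinates $(\frac n2-y,\frac n2-x)$ in round $n-1$, so $\eps_0=\eps_{n-1}$. In each round both $x$ and $y$ run through $X$, so $\sum_t\eps_r(t)=0$. Finally, Lemma~\ref{lem:inv} gives $\sum_{r,t}\eps_r(t)^2=\binom n3$, where $r$ runs from $1$ to $n-1$. Hence
\[
\sum_{r,t}w_r(t)^2=2n^2+4\binom n3-\sum_{r,t}\bigl(\eps_{r-1}(t)+\eps_r(t)\bigr)^2 .
\]
The last sum is positive. Otherwise the offsets of each team would alternate in sign around an odd cycle of rounds, and would all vanish. Therefore
\begin{equation}\label{eq:moment}
\sum_{i\ne j}c_{ij}\,\rho(i,j)^2<2n^2+4\binom n3=\frac23\,n(n^2+2).
\end{equation}
The right side is at most $\frac34n^3$, and Lemma~\ref{lem:spread} with $C=n(n-1)$ gives (i). For a balanced schedule the left side of~\eqref{eq:moment} equals $n^2(n^2+2)/12$. This forces $n<8$, which proves (ii).

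If $q>n/6$, then (iii) follows from~\eqref{eq:trivial}. Otherwise each transition has at least $n-3q\ge n/2$ carry-overs in which all three teams are seated. For these we use $w_r(t)^2\le3(4+\eps_{r-1}(t)^2+\eps_r(t)^2)$. By Lemma~\ref{lem:inv},
\[
\sum w_r(t)^2\le12n^2+(6q+1)n^3\le6(q+1)n^3 .
\]
Now Lemma~\ref{lem:spread} with $C\ge n(n-1)/2$ gives (iii).
\end{proof}

\subsection{A Table of Games}\label{sec:table}

Fix $k\ge2$. Let $\Delta_s$ be the set of integer pairs $(u,v)$ with $u+v=s$ and $1\le v-u\le2k-1$. Our \emph{table} is $\Delta_2\cup\dots\cup\Delta_{2k}$. We call $(u,v)$ the \emph{cell} in row $u$ and column $v$; the rows are $[2-k,k-1]$ and the columns are $[2,2k-1]$. The \emph{depth} of $(u,v)$ is
\[
\mu=k-\left|u-\tfrac12\right|-\left|v-k-\tfrac12\right|,
\]
and the table consists of the pairs with $\mu\ge1$. It is a diamond (see Table~\ref{tab:ex}) with four quadrants:
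\[
\begin{array}{lll@{\qquad\quad}lll}
\text{NW:}&u\le0,\ v\le k,&\mu=u+v-1;&\text{NE:}&u\le0,\ v>k,&\mu=2k+u-v;\\
\text{SW:}&u\ge1,\ v\le k,&\mu=v-u;&\text{SE:}&u\ge1,\ v>k,&\mu=2k+1-u-v.
\end{array}
\]
Along any row or column the depths are $1,\dots,\ell,\ell,\dots,1$ for some $\ell$.

The \emph{level} of a cell is $b=\lceil\sqrt\mu\,\rceil$, and the largest level is $B=\lceil\sqrt{k-1}\,\rceil$. The depths of level $b$ lie in $I_b=[(b-1)^2+1,b^2]$. A residue modulo $2k$ belongs to at most one row and at most one column. Hence
\begin{equation}\label{eq:few}
\text{a residue occurs in at most $4$ cells of each depth, and in at most $8B$ cells of each level.}
\end{equation}

Put $\tau_b=b(b-1)/2$. We split $I_b$ into depths of two kinds and define three functions on it:
\[
\begin{array}{llccc}
\toprule
\text{kind}&\mu&P(\mu)&Q(\mu)&e(\mu)=2P(\mu)-\mu\\
\midrule
\text{first}&(b-1)^2+2a-1\quad(1\le a\le b)&\tau_b+a&\tau_{b-1}+a&b\\
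\text{second}&(b-1)^2+2a\quad(1\le a\le b-1)&\tau_{b-1}+a&\tau_b+a+1&1-b\\
\bottomrule
\end{array}
\]
This is the usual zigzag that produces three permutations with constant sum. We need four of its properties.
\begin{itemize}
\item[(P1)] $P(\mu)+Q(\mu)=\mu+1$.
\item[(P2)] $P(\min I_b)=\tau_b+1$, and $Q(\mu)=P(\mu+1)$ whenever $\mu,\mu+1\in I_b$.
\item[(P3)] Each of the maps $P$, $Q$ and $\mu\mapsto\mu-\tau_b$ is a bijection from $I_b$ to $[\tau_{b-1}+1,\tau_{b+1}]$.
\item[(P4)] Fix $\ell\ge1$. The values $P(\mu)$ for the $\mu\le\ell$ of one kind, together with the values $\ell+1-P(\mu)$ for the $\mu\le\ell$ of the other kind, list $[1,\ell]$ exactly once.
\end{itemize}
The first three follow from $\tau_{b-1}+\tau_b=(b-1)^2$ and $\tau_{b+1}-\tau_b=b$. The last holds because $P$ numbers the depths of each kind consecutively $1,2,3,\dots$.

We now give each cell a \emph{label} $\gamma(u,v)$. Put $v_B=k$, and $v_b=\lceil(k+1+b^2)/2\rceil$ for $b<B$. In the latter case $b^2<v_b\le k$.

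\medskip\noindent\emph{Step 1.} For a cell with $u\ge1$, depth $\mu$ and level $b$, set
\[
\gamma(u,v)=\begin{cases}
u-1+Q(\mu)=v-P(\mu)&\text{if } v<v_b,\\
u+\tau_b=v-(\mu-\tau_b)&\text{if } v=v_b,\\
u-1+P(\mu)=v-Q(\mu)&\text{if } v_b<v\le k,\\
k-P(\mu)&\text{if } v>k.
\end{cases}
\]
\emph{Step 2.} The \emph{half-turn} $(u,v)\mapsto(1-u,2k+1-v)$ preserves depth. For $u\le0$, set $\gamma(u,v)=k-\gamma(1-u,2k+1-v)$.

\smallskip\noindent\emph{Step 3.} In every row $u\ge1$ in which $(u,k)$ has level $B$, exchange the labels of $(u,k)$ and $(u,k+1)$.

\medskip
Write $U_g=[g-k+1,g]$ and $V_g=[g+1,g+k]$.

\begin{lemma}\label{lem:label}
All labels lie in $[1,k-1]$. Each label $g$ in this range occurs exactly twice in every row of $U_g$ and in every column of $V_g$, and it occurs in no other row or column.
\end{lemma}

\begin{proof}
Step 3 does not change which labels occur in a row, so we ignore it for the rows. Take a row $u\ge1$ and put $\ell=k-u$. Consider its SW cells of level $b$, whose depths form $J=I_b\cap[1,\ell]$. We claim that their labels are the numbers $u-1+P(\mu)$, $\mu\in J$, in some order.
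\begin{itemize}
\item If all these cells have $v>v_b$, this is the definition.
\item If one of them has $v=v_b$, it follows from (P2).
\item If all have $v<v_b$, then they end before column $k$. So $J=I_b$, and (P3) applies.
\end{itemize}
The SE cells of the row have the labels $k-P(\mu)=u-1+(\ell+1-P(\mu))$, $\mu\le\ell$. By (P4), the labels in the row are the elements of $[u,k-1]$, each twice. These are exactly the $g\in[1,k-1]$ with $u\in U_g$. The half-turn maps $U_g$ to $U_{k-g}$ and $V_g$ to $V_{k-g}$, which settles the rows $u\le0$.

Take a column $v\le k$ and put $\ell=v-1$. Its NW cells have the labels $P(\mu)$, $\mu\le\ell$. We claim that its SW cells of level $b$ have the labels $v-P(\mu)$, $\mu\in I_b\cap[1,\ell]$, in some order. For $v<v_b$ this is the definition. For $v\ge v_b$ and $b<B$ we have $I_b\subseteq[1,\ell]$, and (P3) applies. For $v=k$ and $b=B$ it is the effect of Step~3. By (P4), the labels in the column are the elements of $[1,v-1]$, each twice, as required. The columns $v\ge k+2$ follow by the half-turn.

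Only column $k+1$ remains, and it belongs to $V_g$ for every $g\in[1,k-1]$. Counted by rows, label $g$ occurs $2k$ times. The other columns account for $2k-2$ of these occurrences, so two lie in column $k+1$.
\end{proof}

Thus the cells with label $g$ form a $2$-regular bipartite graph between $U_g$ and $V_g$. Its cycles are even, so it splits into two perfect matchings $M_{2g}$ and $M_{2g+1}$. For now any splitting will do. Let also $M_1=\Delta_1$, a perfect matching between $U_0$ and $V_0$.

Take an unordered pair of distinct residues modulo $2k$. Its representatives $(u,v)$ with $1\le v-u\le2k-1$ form one orbit of the map $(u,v)\mapsto(v,u+2k)$, which raises $u+v$ by $2k$. Hence
\begin{equation}\label{eq:once}
\text{each pair of residues occurs exactly once in }M_1\cup\dots\cup M_{2k-1}=\Delta_1\cup\dots\cup\Delta_{2k}.
\end{equation}

In line with Section~\ref{sec:inv}, the \emph{offset} of a cell is $\eps=2\gamma(u,v)+1-u-v$. Call a label $g$ \emph{early} if $2g\le k-3B$, \emph{late} if $k-g$ is early, and \emph{middle} otherwise. There are at most $3B$ middle labels.

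\begin{lemma}\label{lem:offset}
\leavevmode
\begin{itemize}
\item[(i)] A cell of level $b$ has $|\eps|\le b$.
\item[(ii)] A cell with $u+v\le k+1-2B$ does not lie in SE, and its label and offset are
\[
(\gamma,\eps)=\begin{cases}
(P(\mu),\ e(\mu))&\text{in NW},\\
(v-P(\mu),\ 1-e(\mu))&\text{in SW},\\
(k+u-P(\mu),\ 1-e(\mu))&\text{in NE}.
\end{cases}
\]
In particular, $\eps\in\{b,1-b\}$. This applies to every cell with an early label.
\item[(iii)] For early $g$, the half-turn maps the cells with label $g$ onto those with label $k-g$, and negates their offsets.
\end{itemize}
\end{lemma}

\begin{proof}
The four cases of Step 1 give the offsets $1-e(\mu)$, $2\tau_b+1-\mu$, $e(\mu)-1$ and $-e(\mu)$. Step~2 negates offsets. Step 3 creates the offsets $1-e(\mu)$ and $2\tau_b-\mu$. All these numbers lie in $[-b,b]$, which proves (i).

Put $s=u+v$. Every cell satisfies $|s-k-1|\le k-\mu$, and a cell of level $B$ has $\mu\ge B^2-2B+2\ge k+1-2B$. So a cell with $|s-k-1|\ge2B$ has level $b<B$ and is not affected by Step~3. If such a cell lies in SW, then
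\[
2v=s+\mu,\qquad b^2-2b+2\le\mu\le b^2,\qquad k+1+b^2\le2v_b\le k+2+b^2 .
\]
Hence $v<v_b$ if $s\le k+1-2B$, and $v>v_b$ if $s\ge k+1+2B$. The half-turn replaces $s$ by $2k+2-s$, so Steps 1 and 2 give the formulas in (ii). By (i), a cell with an early label has $s\le k+1-2B$, and a cell with a late label has $s\ge k+1+2B$. This completes (ii), and (iii) follows from Step~2.
\end{proof}

\subsection{The Case $n=4k$}\label{sec:4k}

Let $k\ge2$. As in~\cite{WHS}, we group the teams into \emph{duos} $\{2x-1,2x\}$, $1\le x\le2k$. We read the index $x$ modulo $2k$. By~\eqref{eq:parity}, a duo $x$ hosts exactly two of its four games against another duo $y$, and these two games involve all four teams. We denote this pair of games by $x\to y$.

For odd $s=2g+1$, the set $\Delta_s$ matches $U_g$ with $V_g$. For even $s=2g$, it matches $[g-k+1,g-1]$ with $[g+1,g+k-1]$, and it misses the residues $g$ and $g+k$. We fill the rounds $0,\dots,n-2$ as follows, taking all venues from~\eqref{eq:parity}.
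\begin{itemize}
\item For $1\le r\le2k-1$, round $2r-1$ consists of the games $u\to v$ with $(u,v)\in M_r$.
\item For $1\le s\le2k$, round $2s-2$ consists of the games $v\to u$ with $(u,v)\in\Delta_s$. If $s=2g$, it also contains the game within duo $g$ and the game within duo $g+k$.
\end{itemize}

\begin{lemma}\label{lem:feasible}
This is a ranking-fair, single-break schedule.
\end{lemma}

\begin{proof}
Each team plays once in every round. By~\eqref{eq:once} each $x\to y$ is played once, and so is each game within a duo. The venues are ranking-fair by their choice.

The duos at home are $V_g$ in round $4g$, and $U_g$ in round $4g+1$, for $0\le g\le k-1$. They are $U_g$ in round $4g-1$ for $1\le g\le k$; here round $4k-1$ is round $0$, and $U_k=V_0$. So breaks can occur only on entering or leaving a round $4g-2$. In that round the duos $[g+1,g+k-1]$ are at home, and they are away in both neighbouring rounds. The reverse holds for the duos $[g-k+1,g-1]$.

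Each team of the duos $g$ and $g+k$ has opposite venues in rounds $4g-3$ and $4g-1$. It therefore has exactly one break there, whatever its venue in between. As $g$ runs through $[1,k]$, each duo is in this position once.
\end{proof}

\begin{lemma}\label{lem:small}
In this schedule, $c_{ij}\le79B$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Discard the three transitions that involve round $0$ or round $1$. For each middle label $g$, discard the four transitions that involve round $4g-1$ or round $4g+1$. Together these contribute at most $12B+3$ to $c_{ij}$.

Suppose that a team $t$ of duo $x$ meets $i$ and then $j$ in one of the remaining transitions. One of the two rounds is odd. There the game of $t$ comes from a cell with an early or late label $g$, level $b$ and offset $\eps$. The opponent belongs to the duo $y\equiv2g+1-\eps-x$. The other round is $2s-2$ for some $s\in[2g,2g+2]$. There the opponent belongs to the duo $y'\equiv s-x$, also if the game is within duo $x$. So $y'-y\equiv\eps+\theta\pmod{2k}$ with $|\theta|\le1$.

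By Lemma~\ref{lem:offset} we have $|\eps|\in\{b-1,b\}$, and $b+1\le k$. Hence the circular distance between the duos of $i$ and $j$ lies in $[b-2,b+1]$. Given $i$ and $j$, this leaves at most four values of $b$. Team $t$ is determined by the cell, together with the choice of whether its opponent in the odd round is $i$ or $j$. By~\eqref{eq:few} there are at most $2\cdot4\cdot8B$ such teams. In total, $c_{ij}\le76B+3$.
\end{proof}

This answers the question of the introduction.

\begin{theorem}\label{thm:main}
For $n=4k$, the minimum carry-over effect value of a ranking-fair, single-break schedule is $\Theta(n^{5/2})$. The minimum of $\max_{i\ne j}c_{ij}$ over these schedules is $\Theta(\sqrt n)$.
\end{theorem}

\begin{proof}
Since $B=O(\sqrt n)$, the upper bounds follow from Lemmas~\ref{lem:feasible} and~\ref{lem:small} and from~\eqref{eq:trivial}. The lower bounds follow from Theorem~\ref{thm:lower}(i) and~\eqref{eq:trivial}.
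\end{proof}

\section{The Canonical Pattern Set}\label{sec:cps}

The canonical pattern set consists of the single-break home-away patterns with a break in one of the rounds $1,2,4,\dots,n-2$. It is the pattern set of the circle method, and it allows no ranking-fair schedule for $n\ge10$ \cite[Section~5]{WHS}. We show that it does allow the optimal order of carry-over, for every even $n$.

Let $n=2k$, and identify the teams with the residues modulo $2k$. Play $M_r$ in round $r$, with the rows at home if $r$ is odd and the columns at home if $r$ is even. By~\eqref{eq:once} this is a schedule. For $1\le g\le k-1$, only the teams $g$ and $g+k$ switch between row and column on entering round $2g$, and they have a break there. The teams $0$ and $k$ have a break in round $1$. There are no other breaks, so the pattern set is the canonical one.

The matchings $M_r$ are no longer separated by reflections, so we must now choose them with care. We arrange that the offsets of a team nearly always alternate in sign. For an early label $g$, define $\beta=\beta(g)$ by $\tau_\beta<g\le\tau_{\beta+1}$. For a cell with this label, let $\sigma=0$ if $\eps>0$ and $\sigma=1$ otherwise. Put the cell in $M_{2g+\kappa}$, where $\kappa\in\{0,1\}$ is given modulo $2$ by
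\begin{equation}\label{eq:kappa}
\kappa\equiv v+\sigma\quad\text{if }v\le k,\qquad\qquad
\kappa\equiv u+\sigma+\beta+1\quad\text{if }u\le0 .
\end{equation}
By Lemma~\ref{lem:offset}(ii), at least one of the two rules applies. They agree in NW, because there $P(\mu)=g$ forces $\eps=\pm\beta$, and so $u+v\equiv\beta+1$.

Call a depth $\mu\in I_b$ \emph{special} if $Q(\mu)\in\{\tau_{b-1}+1,\tau_{b-1}+2,\tau_b,\tau_b+1\}$. By (P3), the table has at most $4B$ special depths.

\begin{lemma}\label{lem:alt}
Take two distinct cells in one row or in one column. Suppose that their labels $g,g'$ are early, with $|g-g'|\le1$ and $\beta(g)=\beta(g')$. Primes refer to the second cell.
\begin{itemize}
\item[(i)] If $g=g'$, then $\kappa\ne\kappa'$.
\item[(ii)] If $\kappa\ne\kappa'$ and $\mu$ is not special, then $\sigma\ne\sigma'$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $(u,v)\mapsto(v-k,u+k)$ exchanges rows and columns, and preserves $u+v$ and depth. By Lemma~\ref{lem:offset}(ii), it preserves early labels and the offsets of their cells. It adds $k+\beta+1$ to $\kappa$, modulo $2$. So it suffices to treat a column $v\le k$ and a row $u\ge1$.

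In a column $v\le k$ we have $\kappa\equiv v+\sigma$, which gives (ii). Among the cells with early labels, those with a given $\sigma$ are NW cells of one kind, labelled $P(\mu)$, and SW cells of the other kind, labelled $v-P(\mu)$. By (P4) their labels are distinct, which gives (i).

In a row $u\ge1$ both cells lie in SW, and their labels are $u-1+Q(\mu)$ and $u-1+Q(\mu')$. Here $\sigma=1$ exactly when $\mu$ is of the first kind, that is, when $\mu\equiv b\pmod2$. Since $v=u+\mu$, we get $\kappa\equiv u+b+1$. By (P3), $Q$ is injective on the union of all $I_b$ with $b$ of a given parity. This gives (i).

In (ii) we have $b\ne b'$ and $|Q(\mu)-Q(\mu')|\le1$. If $\sigma=0$, then $Q(\mu)\in[\tau_b+2,\tau_{b+1}]$. For different levels these intervals are at least $2$ apart, so $\sigma=\sigma'=0$ is impossible. If $\sigma=1$, then $Q(\mu)\in[\tau_{b-1}+1,\tau_b+1]$. So $\sigma=\sigma'=1$ implies $Q(\mu)\ge\tau_b$ when $b'>b$, and $Q(\mu)\le\tau_{b-1}+2$ when $b'<b$. In both cases $\mu$ is special.
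\end{proof}

By part (i), rule~\eqref{eq:kappa} splits the cells of an early label $g$ into two perfect matchings. For the late label $k-g$, let $M_{2k+1-r}$ be the image of $M_r$ under the half-turn, for $r\in\{2g,2g+1\}$. For middle labels, use any splitting.

\begin{theorem}\label{thm:cps}
For every even $n\ge4$, the canonical pattern set allows a schedule with $\max_{i\ne j}c_{ij}=O(\sqrt n)$. Hence the minimum carry-over effect value of a single-break schedule, not necessarily ranking-fair, is $\Theta(n^{5/2})$ for even $n$.
\end{theorem}

\begin{proof}
Call a transition \emph{early} if its two rounds come from early labels with the same value of $\beta$. Call it \emph{late} if it is the image of an early transition under $r\mapsto2k+1-r$. There are $O(B)$ middle labels and $O(B)$ values of $\beta$. So only $O(B)$ transitions are neither early nor late, and these contribute $O(B)$ to $c_{ij}$. By the half-turn, the late carry-overs from $i$ to $j$ correspond to the early carry-overs from $1-j$ to $1-i$. It remains to count the teams $t$ that meet $i$ and then $j$ in an early transition.

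Let $(u,v)$ and $(u',v')$ be the cells of these two games, with labels $g$ and $g'\in\{g,g+1\}$. The rounds are consecutive, so $\kappa\ne\kappa'$. We distinguish three cases.
\begin{itemize}
\item Team $t$ switches between row and column. Then $v=g+1$ or $u=g+1-k$, so $\eps+1\equiv\pm(v-u)\pmod{2k}$. Thus $t$ is within circular distance $B+1$ of $i$, and there are at most $2B+2$ such teams.

\item The depth $\mu$ is special. By~\eqref{eq:few}, applied to $i$, there are at most $16B$ such teams.

\item Otherwise the two cells lie in one row or column, and $\sigma\ne\sigma'$ by Lemma~\ref{lem:alt}(ii). So $|\eps-\eps'|=b+b'-1$. The difference $j-i$ is congruent modulo $2k$ to
\[
w=(u'+v')-(u+v)=2(g'-g)+\eps-\eps',
\]
and $b+b'-3\le|w|\le b+b'+1$. The cells are $|w|$ steps apart, so $|\mu-\mu'|\le b+b'+1$. This forces $|b-b'|\le2$. Indeed, if $b'\ge b+3$, say, then
\[
\mu'-\mu>(b'-1)^2-b^2\ge2(b+b'-1)\ge b+b'+1 .
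\]
Hence $|w|\in[2b-5,2b+3]$. Since an early label exists, we have $k\ge3B+2>|w|$, so $|w|$ is the circular distance between $i$ and $j$. This leaves at most five values of $b$, and by~\eqref{eq:few} there are at most $40B$ such teams.
\end{itemize}
Thus $c_{ij}=O(B)=O(\sqrt n)$. The second statement follows from~\eqref{eq:trivial} and Theorem~\ref{thm:lower}(i).
\end{proof}

\section{An Example}\label{sec:ex}

Table~\ref{tab:ex} shows the labels for $k=6$, where $B=3$ and $(v_1,v_2,v_3)=(4,6,6)$. At this size every label is a middle label, so any splitting is allowed. For label $1$ we may take
\begin{align*}
M_2&=\{(1,3),(0,2),(-1,5),(-2,4),(-3,7),(-4,6)\},\\
M_3&=\{(1,2),(0,4),(-1,3),(-2,6),(-3,5),(-4,7)\}.
\end{align*}
Read as in Section~\ref{sec:cps}, the table gives a single-break schedule for $12$ teams. Its squared offsets add up to $110=\frac12\binom{12}3$, as Lemma~\ref{lem:inv} requires. Read as in Section~\ref{sec:4k}, it gives a ranking-fair, single-break schedule for $24$ teams. For instance, the cell $(0,2)$ of $M_2$ then says that in round~$3$ team $23$ hosts team $3$ and team $24$ hosts team $4$.

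\begin{table}[ht]
\centering
\caption{The labels $\gamma(u,v)$ for $k=6$. The two bold entries were exchanged in Step 3.}\label{tab:ex}
\begin{tabular}{r|ccccc|ccccc}
\toprule
$u\backslash v$&2&3&4&5&6&7&8&9&10&11\\
\midrule
$-4$& & & & &1&1& & & & \\
$-3$& & & &1&2&1&2& & & \\
$-2$& & &1&2&1&2&3&3& & \\
$-1$& &1&2&1&3&3&2&4&4& \\
$0$ &1&2&1&3&4&2&4&3&5&5\\
\midrule
$1$ &1&1&3&2&\textbf{2}&\textbf{4}&3&5&4&5\\
$2$ & &2&2&4&3&3&5&4&5& \\
$3$ & & &3&3&4&5&4&5& & \\
$4$ & & & &4&5&4&5& & & \\
$5$ & & & & &5&5& & & & \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
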